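# How much independence does Transposition need? List update with corrupted and dependent accesses

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transposition rule maintains a list by swapping each requested item with its predecessor. On i.i.d. accesses, its cost is within an additive constant of the optimal static cost OPT. On adversarial accesses, it can pay the full length $n$ of the list for every request. We ask where, between these two models, its optimality is lost.

We first allow the accesses to deviate from an i.i.d. stream at rate $\varepsilon$, measured by the fraction of corrupted requests or by relative entropy. For Zipf($\alpha$) with $0<\alpha<2$, Transposition remains $1+o(1)$ competitive if and only if $\varepsilon$ is negligible compared with the probability of the *rarest* item. We also determine its worst-case cost up to absolute constants for every distribution and every corruption rate.

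We then allow a constant amount of dependence, provided it is short-lived, as in a uniformly mixing Markov chain. Here Transposition still pays $\mathrm{OPT}+O(1)$ whenever no item is too popular. For Zipf($\alpha$) this gives a dichotomy: the worst excess cost is $O(1)$ if $\alpha\le1$ and $\Theta(n)$ if $\alpha>1$.

**Keywords:** list update, self-organizing lists, corruption, dependent accesses

## 1. Introduction

In the list update problem, $n$ items are stored in a list, a request costs the position of the requested item, and the list may be reordered between requests. In the stochastic version of McCabe (1965), requests are drawn independently from an unknown distribution $p_1\ge\dots\ge p_n$. The benchmark is the cost $\mathrm{OPT}=\sum_x xp_x$ of the sorted list.

Rivest (1976) proved that Transposition is at least as good as Move-to-Front (MTF) in this model. Indyk, Quaye, Rubinfeld and Silwal (2025) showed that its stationary cost is $(1+o(1))\mathrm{OPT}$ for Zipf($\alpha$), where $p_x\propto x^{-\alpha}$ and $0<\alpha\le2$. Coester (2026) improved this to $\mathrm{OPT}+1$ for every $p$. Mizgerd (2026) obtained $\mathrm{OPT}+O(1)$ after $n^{29}$ requests from any initial list.

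These results all rest on a product formula for the stationary distribution, which needs independence. Indyk et al. motivate their learned policy by noting that Transposition fails when independence is "severely" violated, as when the last two items are requested alternately. We ask **how severe the violation has to be**.

Let $\mathrm{Cost}_\varepsilon$ be the worst long-run cost of Transposition on sources that are $\varepsilon$-close to i.i.d. The definition, given in Section 2, covers both an $\varepsilon/2$ fraction of corrupted requests and a relative entropy of $\varepsilon$ per request.

**Theorem 1.1** *Fix $\alpha>0$ and let $p$ be Zipf($\alpha$). For large $n$ and all $\varepsilon\in[0,1]$,*

$$\mathrm{OPT}+\Omega(E)\le \mathrm{Cost}_\varepsilon\le \mathrm{OPT}+O(1+E),\qquad 
E=\begin{cases}\min(n^2\varepsilon,\ n)&\alpha<1,\\ \frac{n}{\log n}\log(1+\varepsilon n\log n)&\alpha=1,\\ \min(n^2\varepsilon,\ n\varepsilon^{1-1/\alpha})&\alpha>1.\end{cases}$$

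*For $0<\alpha<2$, the competitive ratio is therefore $1+o(1)$ if and only if $\varepsilon=o(p_n)$. For $\alpha=2$ the condition is $\varepsilon=o(n^{-2}\log^2n)$. The lower bounds hold for sources whose expected item frequencies are exactly $p$.*

So a very mild violation is enough. Under Zipf(1), where $\mathrm{OPT}\sim n/\log n$, corrupting an $n^{-\gamma}$ fraction of the requests can raise the cost to $(1-\gamma-o(1))n$. For $\gamma<1/2$ this is worse than never reordering a random list.

The upper bound is a case of a formula for all distributions. Let

$$M(\varepsilon)=\max_k\ \min(1,\varepsilon/p_k)\sum_{x\ge k}p_x .$$

Up to constants, this is the probability mass that an adversary with budget $\varepsilon$ can hold in the back half of the list.

**Theorem 1.2** *For every $p$, initial list and $\varepsilon$-close source of length $T$, the expected average cost of Transposition is at most*

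$$\mathrm{OPT}+O\big(1+nM(\varepsilon+n^2/T)\big).$$

*Moreover, $\mathrm{Cost}_\varepsilon=\Theta(\mathrm{OPT}+nM(\varepsilon))$ for $\varepsilon\in[0,1]$. All constants are absolute.*

Since $M(\varepsilon)\le n\varepsilon$, the guarantee $\mathrm{OPT}+O(1)$ holds for every $p$ when $\varepsilon=O(n^{-2})$. By Theorem 1.1, this range is best possible. A direct coupling with Mizgerd's theorem would give only $\varepsilon=O(n^{-30})$.

The bad sources above remember the state of the list. Our last theorem treats sources that may be far from i.i.d. but forget quickly. Say that a source has *memory* $\Gamma$ if knowing the past changes the expected number of future requests for each item $y$ by at most $\Gamma p_y$.

**Theorem 1.3** *There is an absolute $c_0>0$ such that, if a source of length $T$ has memory $\Gamma\ge1$ and $p_1\le c_0/\Gamma^4$, then the expected average cost of Transposition from any initial list is at most*

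$$\mathrm{OPT}+O(\Gamma^4+n^4/T).$$

*In particular, for Zipf($\alpha$) with $\alpha\le1$, every source of memory $O(1)$ has long-run cost at most $\mathrm{OPT}+O(1)$. For each $\alpha>1$, some initial list and source of memory $O(1)$ give long-run cost $\Omega(n)$.*

## 2. Preliminaries and Cost Model

We write $\pi(x)$ for the position of item $x$ in the list $\pi$, assume $p_n>0$, and use natural logarithms. A pair $(x,y)$ is *inverted* if $p_x>p_y$ and $y$ precedes $x$. Let $N_x$ be the number of such $y$, and let $X_x$ be the sum of $p_x-p_y$ over them. Sorting by adjacent swaps shows that the excess cost of $\pi$ is

$$X(\pi):=\sum_xp_x\pi(x)-\mathrm{OPT}=\sum_xX_x .$$

Define

$$P(s)=\sum_{x:\,p_x\le s}p_x,\qquad \rho(t)=\sup_{s\ge t,\ s>0}\frac{P(s)}s .$$

Then $M(t)=t\rho(t)$. The function $\rho$ is nonincreasing, and $1\le\rho(t)\le\min(n,1/t)$ on $[0,1]$. We will use

$$p_xN_x\le X_x+P(p_x), \tag{1}$$

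$$\mathrm{OPT}=\sum_k\sum_{x\ge k}p_x\le\sum_kP(\max(p_k,\theta))\le\rho(\theta)(1+n\theta). \tag{2}$$

**Cost Model.** A *source* is a random sequence $r_1,\dots,r_T$ of items. Let $q_j$ be the conditional law of $r_j$ given $r_{<j}$, and let $\pi_j$ be the list just before request $j$. The average cost is $\frac1T\sum_j\pi_j(r_j)$, so corrupted requests are paid for too.

**Close Sources.** Let $H(q,p)=\sum_x(\sqrt{q_x}-\sqrt{p_x})^2$. A source is *$\varepsilon$-close* if

$$\frac1T\sum_j\mathbb E\,H(q_j,p)\le\varepsilon.$$

We define $\mathrm{Cost}_\varepsilon$ as the limit superior, as $T\to\infty$, of the largest expected average cost over initial lists and $\varepsilon$-close sources.

The standard inequalities $H\le2\,\mathrm{TV}$ and $H\le\mathrm{KL}\le\chi^2$ give two classes of examples:

- an i.i.d. stream in which an adaptive online adversary replaces an expected $\varepsilon/2$ fraction of the requests;
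- a source with relative entropy at most $\varepsilon T$ from $p^{\otimes T}$, such as a stationary source with marginal $p$ whose entropy rate is within $\varepsilon$ of the entropy of $p$.

The lower bound of Theorem 1.1 uses sources that lie in both classes.

For comparison, MTF has amortized cost at most $2x$ on a request for $x$ (Sleator and Tarjan, 1985). Since $q_x\le2p_x+2(\sqrt{q_x}-\sqrt{p_x})^2$, its long-run cost on $\varepsilon$-close sources is at most $4(\mathrm{OPT}+n\varepsilon)$.

**Sources with Short Memory.** Put $Z_{T+1}=0$ and

$$Z_j(y)=\sum_{i=j}^T\big(\Pr[r_i=y\mid r_{<j}]-p_y\big).$$

A source has *memory* $\Gamma$ if $|Z_j(y)|\le\Gamma p_y$ always holds.

For example, take a stationary Markov chain with marginal $p$ whose kernel satisfies $\gamma p_y\le K(x,y)\le p_y/\gamma$. Doeblin's bound gives $|K^k(x,y)-p_y|\le(1-\gamma)^{k-1}p_y/\gamma$. Hence the chain has memory $\gamma^{-2}$.

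**Other related works.** Lam, Leung and Siu (1984) and Chassaing (1993) studied MTF under dependent accesses. Schulz and Schömer (1996) compared move-forward rules on a special family of Markov sources and found that locality can reverse their usual ranking. We know of no earlier near-optimality guarantee for Transposition on general dependent or corrupted sources.

The inversion formula for $X$ is also Coester's starting point. Splitting the items at a threshold to obtain a particle system appears in Gamarnik and Momčilović (2005), and Mizgerd (2026) integrates over such thresholds. Lemma 2 is a weighted form of the classical expression for the area of a Young diagram through its corners (see Kerov, 1993). Lemma 4 uses the martingale decomposition of Gordin (1969).

## 3. Theoretical Analysis

This section defines a potential function and states the lemmas behind the three theorems. Complete proofs are in Appendix A.

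### 3.1. Proof Overview and Intuition

**Why Transposition is fragile.** Only one request can move an item across a given cut of the list, namely the request for the item just behind it. Suppressing that request separates the two sides for as long as we like. If all items behind the cut have probability at most $\beta$, this alters at most a $\beta$ fraction of the stream, however large their total mass is.

**Why nothing worse can happen.** We cannot use the stationary distribution, so we give an amortized analysis. We need a potential that falls under $p$ whenever the list is expensive, and that no single request can raise by much.

Counting inversions does not work. In a reversed list, neighbors have similar probabilities, so the count drifts very slowly. Instead, we draw the inversions across each probability threshold as a staircase and weight its point $(u,v)$ by roughly $uv$. Requests add or remove rectangles at the corners. The signed sum of the corner weights is then minus the *area* of the staircase, even if there are very few corners.

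### 3.2. Setup of the Proof

Fix $\theta\in[0,1]$. At level $t\in(\theta,1)$, call $x$ *heavy* if $p_x>t$ and *light* otherwise. Give each heavy item the *height*

$$a_x=\frac{2t}{t+p_x}<1 .$$

Let $u_x$ be the total height of the heavy items behind $x$, and $v_x$ the number of light items ahead of $x$. The staircase and its area are

$$R_t(\pi)=\bigcup_{x\text{ heavy}}[u_x,u_x+a_x]\times[0,v_x],\qquad A_t=\sum_{x\text{ heavy}}a_xv_x .$$

Define

$$g_t(u,v)=uv+u^2+v\min(v,288\rho(t)),$$

$$\Phi(\pi)=\int_\theta^1\iint_{R_t(\pi)}g_t(u+1,v+1)\,du\,dv\,\frac{dt}t .$$

Let $\Delta_\pi(x)$ be the change in $\Phi$ caused by a request for $x$. The *amortized cost* of this request is

$$F_\pi(x)=\pi(x)+16\Delta_\pi(x).$$

For $0\le c\le n$, *cut* $c$ lies just after position $c$. At level $t$, let $U_c$ be the total height behind it and $V_c$ the number of light items ahead of it.

For $1\le c<n$, let $h_c\ge\ell_c$ be the probabilities of the two items at the cut. If they differ, the cut is *good* when the more probable item comes first and *bad* otherwise. It is *mixed* at level $t$ if $\ell_c\le t<h_c$. Swapping its two items affects $R_t$ as follows.

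- **Unmixed cut:** nothing changes, since two adjacent heavy items have the same $v_x$.
- **Good mixed cut:** the rectangle $[U_c,U_c+a]\times[V_c,V_c+1]$ is added, where $a=2t/(t+h_c)$.
- **Bad mixed cut:** the rectangle $[U_c-a,U_c]\times[V_c-1,V_c]$ is removed.

Let $w_c(t)$ be the average of $g_t(u+1,v+1)$ over this rectangle. Set $w_c(t)=0$ if the cut is unmixed or $t\le\theta$. For the item $z$ at position $c+1$,

$$\Delta_\pi(z)=\pm\int\frac{2w_c(t)}{t+h_c}\,dt, \tag{3}$$

with the plus sign at good cuts. Finally, put

$$I_c=\int w_c(t)\,dt,\qquad D_c=\int\Big(1-\frac t{h_c}\Big)w_c(t)\,dt,\qquad W=300\,n\rho(\theta).$$

### 3.3. Sketch of Main Analysis

The first lemma limits what a single request can do.

**Lemma 1** *On the rectangle of any mixed cut, $u+1\le\min(n,5\rho(t))$ and*

$$g_t(u+1,v+1)\le300\rho(t)\max(u+1,v+1)\le W.$$

*Moreover, $|\Delta_\pi|\le2W$ and $0\le\Phi\le Wn^2$. For the item $z$ at position $c+1$,*

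$$p_z|\Delta_\pi(z)|\le2I_c,\qquad p_z\Delta_\pi(z)^2\le8WD_c .$$

The second recovers the area from the corners. Write $G_c(t)=g_t(U_c,V_c)$.

**Lemma 2** *At every level $t$,*

$$\sum_{c\text{ good, mixed}}G_c(t)-\sum_{c\text{ bad, mixed}}G_c(t)\le-A_t .$$

Integrating over the levels gives our main estimate, which holds for each individual list.

**Theorem 3.1** *For every $\pi$,*

$$\sum_xp_xF_\pi(x)\le\mathrm{OPT}+1168+8nM(\theta)-X(\pi)-4\sum_cD_c .$$

The two negative terms pay for drawing the request from $q_j$ instead of $p$. For close sources this is a variance calculation. The matching lower bounds come from blocking one cut and restoring the missing requests later.

**Lemma 3** *Let $B$ be a nonempty set of items with $\beta=\max_{x\in B}p_x\le1/2$, and let $0<\kappa\le1-\beta$. Let $L_B$ be the least value of $\sum_xp_x\pi(x)$ over lists with $B$ in the last $|B|$ positions. For large $T$ there are an initial list and a source such that:*

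1. *each item $x$ is requested $p_xT$ times in expectation;*
2. *the averages of $\mathrm{TV}(q_j,p)$ and $\mathrm{KL}(q_j\|p)$ are at most $2\beta\kappa$ and $2\beta\kappa/(1-\kappa)$, respectively;*
3. *the expected average cost is at least $(1-\kappa)\mathrm{OPT}+\kappa(L_B-2\beta n)-O(n/T)$.*

For sources with short memory, we use that $\Delta_\pi(y)$ rarely changes, so the source forgets its past between changes. Call a function of the list *local at $y$* if it can change only when $y$ or one of its current neighbors is requested. Let $m_j(y)$ be the total probability under $p$ of $y$ and its neighbors in $\pi_j$.

**Lemma 4** *Suppose the source has memory $\Gamma\ge1$. For a function $f$ of the list, put $f_j=f(\pi_j)$ and $\mathrm{Err}=|\mathbb E\sum_{j\le T}(q_j(y)-p_y)f_j|$. Then*

$$\mathrm{Err}\le\Gamma p_y\Big(\|f\|_\infty+\mathbb E\sum_{j\le T}|f_{j+1}-f_j|\Big). \tag{4}$$

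*If $f$ is local at $y$, then*

$$\mathrm{Err}\le2\Gamma p_y\|f\|_\infty+6\Gamma^2p_y\,\mathbb E\sum_{j\le T}m_j(y)|f_j| . \tag{5}$$

**Putting everything together.** Theorem 3.1 with $\theta=\varepsilon+n^2/T$ gives the upper bounds of Theorems 1.1 and 1.2, and Lemma 3 gives the lower bounds. The upper bound of Theorem 1.3 combines Lemma 4 with Theorem 3.1 at $\theta=0$.

Our short-memory counterexample for $\alpha>1$ forbids some requests outright. We leave open whether the condition on $p_1$ in Theorem 1.3 can be dropped for Markov chains with $\gamma p_y\le K(x,y)\le p_y/\gamma$.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** Since $1/p_x=p_x\int_{p_x}^\infty2s^{-3}ds$, the total height at level $t$ is at most

$$\sum_{p_x>t}\frac{2t}{p_x}\le4t\int_t^\infty\frac{P(s)}{s^3}\,ds\le4\rho(t).$$

If some cut is mixed, there is at least one heavy and one light item, so $u,v\le n-1$. Thus $u+1\le\min(n,5\rho(t))$, and the bound on $g_t$ follows term by term.

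Equation (3) now gives $|\Delta_\pi(z)|\le2I_c/h_c\le2W$, and $p_z\le h_c$ gives $p_z|\Delta_\pi(z)|\le2I_c$. The sorted list has potential zero and is within $\binom n2$ swaps of every list, so $\Phi\le Wn^2$.

Among functions $0\le w\le W$ on $[0,h_c]$ with integral $I_c$, the quantity $\int(1-t/h_c)w$ is smallest when $w=W$ on $[h_c-I_c/W,h_c]$. Hence $D_c\ge I_c^2/(2Wh_c)$, and

$$p_z\Delta_\pi(z)^2\le4I_c^2/h_c\le8WD_c. \qquad\blacksquare$$

**Proof of Lemma 2.** If position $c$ holds a heavy item $x$, then

$$G_{c-1}-G_c=a_xv_x+U_{c-1}^2-U_c^2 .$$

The value of $U$ does not change across light items, so these differences sum to $A_t+U_0^2$.

Now group the heavy positions into maximal runs. A run $[i,k]$ contributes $G_{i-1}-G_k$. Cut $i-1$ is either a bad mixed cut or cut $0$, where $G_0=U_0^2$. Cut $k$ is either a good mixed cut or cut $n$, where $G_n\ge0$. Every mixed cut occurs exactly once. Therefore

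$$A_t+U_0^2\le U_0^2+\sum_{\text{bad, mixed}}G_c-\sum_{\text{good, mixed}}G_c. \qquad\blacksquare$$

**Proof of Theorem 3.1.** Fix a cut $c$ and let $z$ be the item at position $c+1$. In the next two steps, integrals run over the levels $t>\theta$ at which $c$ is mixed.

*Bad cuts.* Here $p_z=h_c$ and $w_c\ge G_c$. Since $2h_c/(t+h_c)\ge1+\frac12(1-t/h_c)$, equation (3) gives

$$p_z\Delta_\pi(z)+\tfrac14D_c\le-\int G_c\,dt. \tag{6}$$

*Good cuts.* Here $p_z=\ell_c$. Let $x$ be the item at position $c$ and put $\delta=1-\ell_c/h_c$. We have $2\ell_c/(t+h_c)\le1-\delta/2$ and $D_c\le\delta I_c$, so

$$p_z\Delta_\pi(z)+\tfrac14D_c\le(1-\delta/4)I_c .$$

Put $\bar u=U_c+2$, $\bar v=V_c+2$ and $b=\min(\bar v,288\rho(t))$. Then

$$w_c\le g_t(\bar u,\bar v)\le G_c+6\bar u+6\bar v .$$

Using $g_t(\bar u,\bar v)\ge\bar u^2+\bar vb$ and the inequality $6s-\delta s^2/4\le36/\delta$, we get

$$\begin{aligned}(1-\delta/4)w_c&\le G_c+\Big(6\bar u-\frac\delta4\bar u^2\Big)+\frac{\bar v}b\Big(6b-\frac\delta4b^2\Big)\\ &\le G_c+\frac{36}\delta\Big(2+\frac{V_c}{288\rho(t)}\Big).\end{aligned}$$

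The levels in question form an interval of length at most $\delta p_x$. On it, $V_c\le N_x$ and $\rho(t)\ge\rho(p_x)$. By (1), $p_xN_x/\rho(p_x)\le X_x+p_x$. Hence

$$p_z\Delta_\pi(z)+\tfrac14D_c\le\int G_c\,dt+72p_x+\tfrac18(X_x+p_x). \tag{7}$$

*Summing.* Adding (6) and (7) over all cuts and applying Lemma 2 yields

$$\sum_zp_z\Delta_\pi(z)+\tfrac14\sum_cD_c\le-\int_\theta^1A_t\,dt+73+\tfrac18X. \tag{8}$$

Since $a_x\ge t/p_x$, an inverted pair $(x,y)$ with $p_x>2\theta$ contributes at least

$$\int_{\max(p_y,\theta)}^{p_x}\frac t{p_x}\,dt\ge\frac{p_x-\max(p_y,\theta)}2\ge\frac{p_x-p_y}4$$

to $\int_\theta^1 A_t\,dt$. The other inverted pairs contribute at most $nP(2\theta)\le2nM(\theta)$ to $X$. Thus $\int_\theta^1 A_t\,dt\ge X/4-nM(\theta)/2$.

Substitute this into (8), multiply by $16$, and add $\sum_xp_x\pi(x)=\mathrm{OPT}+X$. ∎

**Proof of Lemma 3.** Start with $B$ at the back of the list. Put $T_1=\lfloor\kappa T\rfloor$ and $T_2=T-T_1$.

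During the first $T_1$ steps, draw from $p$ conditioned on avoiding the frontmost item of $B$. Then $B$ stays at the back, and

$$q_j\le\frac p{1-\beta},\qquad\mathrm{TV}(q_j,p)\le\beta,\qquad\chi^2(q_j\|p)\le\frac\beta{1-\beta}\le2\beta .$$

By convexity, $\bar q=\frac1{T_1}\sum_{j\le T_1}\mathbb Eq_j$ satisfies the same bounds.

During the last $T_2$ steps, draw independently from

$$p'=p+\frac{T_1}{T_2}(p-\bar q).$$

This is a distribution because $T_1\le(1-\beta)T$, and it gives claim 1.

The total variation distances sum to at most $2\beta T_1$. The $\chi^2$ divergences sum to at most $2\beta(T_1+T_1^2/T_2)=2\beta TT_1/T_2$. This gives claim 2.

Replacing $p$ by $q_j$ changes the expected cost of a request by at most $n\,\mathrm{TV}(q_j,p)$. The expected total cost is therefore at least $T_1L_B+T_2\mathrm{OPT}-2\beta nT_1$, which gives claim 3. ∎

**Proof of Lemma 4.** We have $q_j-p=Z_j-\mathbb E[Z_{j+1}\mid r_{<j}]$, and in particular $q_j\le3\Gamma p$. Since $f_j$ is determined by $r_{<j}$, summation by parts gives

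$$\mathbb E\sum_j(q_j(y)-p_y)f_j=Z_1(y)f_1+\mathbb E\sum_jZ_{j+1}(y)(f_{j+1}-f_j).$$

This proves (4).

The value created by a change of $f$ is either the value destroyed by the next change or the final value. Hence

$$\sum_j|f_{j+1}-f_j|\le\|f\|_\infty+2\sum_j|f_j|\,\mathbf 1[f_{j+1}\ne f_j].$$

If $f$ is local at $y$, a change at step $j$ has conditional probability at most $3\Gamma m_j(y)$. This proves (5). ∎

### A.1. Proving the Main Theorems

Telescoping $\Phi$ and using Lemma 1, every source satisfies

$$\mathbb E\sum_j\pi_j(r_j)\le\mathbb E\sum_j\sum_xq_j(x)F_{\pi_j}(x)+16Wn^2. \tag{9}$$

**Proof of Theorem 1.2.**

*Upper bound.* Let $\theta=\varepsilon+n^2/T$. If $\theta>1$, then $M(\theta)=1$ and the bound is trivial, so assume $\theta\le1$. Write

$$q_x-p_x=(\sqrt{q_x}-\sqrt{p_x})^2+2\sqrt{p_x}(\sqrt{q_x}-\sqrt{p_x}).$$

For any $\lambda>0$ this gives

$$\sum_x(q_x-p_x)F_\pi(x)\le\Big(\|F_\pi\|_\infty+\frac1\lambda\Big)H(q,p)+\lambda\sum_xp_xF_\pi(x)^2 .$$

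By Lemma 1, $\|F_\pi\|_\infty\le33W$ and

$$\sum_xp_xF_\pi(x)^2\le2n(\mathrm{OPT}+X)+4096\,W\sum_cD_c .$$

Take $\lambda=1/(1024W)$. By (2),

$$\lambda\sum_xp_xF_\pi(x)^2\le1+nM(\theta)+X+4\sum_cD_c .$$

Theorem 3.1 absorbs the last two terms. So for every $\pi$ and $q$,

$$\sum_xq_xF_\pi(x)\le\mathrm{OPT}+O\big(1+nM(\theta)+W\,H(q,p)\big).$$

Insert this in (9) and use $W(\varepsilon+n^2/T)=300\,nM(\theta)$. This proves the first claim. Since $M(\varepsilon+s)\le M(\varepsilon)+ns$, letting $T\to\infty$ gives $\mathrm{Cost}_\varepsilon\le\mathrm{OPT}+O(1+nM(\varepsilon))$.

*Lower bound.* The i.i.d. source shows that $\mathrm{Cost}_\varepsilon\ge\mathrm{OPT}$. It remains to prove $\mathrm{Cost}_\varepsilon\ge nM(\varepsilon)/32$ for $\varepsilon>0$.

If $\rho(\varepsilon)<16$, request the current last item for $\lfloor\varepsilon T/2\rfloor$ steps and draw from $p$ afterwards. This source is $\varepsilon$-close, and its long-run cost is at least $n\varepsilon/2\ge nM(\varepsilon)/32$.

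Otherwise, choose $s\ge\varepsilon$ with $P(s)=s\rho(\varepsilon)$. The supremum defining $\rho(\varepsilon)$ is attained at $\varepsilon$ or at some $p_k$, and necessarily $s\le1/16$. Let $B$ be the more probable half, rounded up, of the items with $p_x\le s$. Then

$$L_B-2\beta n\ge\frac n2\cdot\frac{P(s)}2-2sn\ge\frac{ns\rho(\varepsilon)}8 .$$

Lemma 3 with $\kappa=\varepsilon/(4s)$ gives an $\varepsilon$-close source with the required cost. ∎

**Proof of Theorem 1.1.** Constants here depend on $\alpha$. Put $P_k=\sum_{x\ge k}p_x$, $\sigma=(1-(2/3)^\alpha)/4$ and $k_0=\lceil2^{\alpha+2}/\sigma\rceil$.

Restricting the maximum in $M(\varepsilon)$ to $k_0\le k\le n/4$ loses only a constant factor, because $P_{k_0}=\Omega(1)$ and $p_{\lfloor n/4\rfloor}=O(p_n)$. In this range, $P_k$ has order $1$, $\log(n/k)/\log n$ or $k^{1-\alpha}$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Up to constants, the maximum is attained where $p_k$ is closest to $\varepsilon$. This gives $nM(\varepsilon)=\Theta(E)$, and Theorem 1.2 gives the upper bound.

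For the lower bound, let $\varepsilon>0$, take a maximizing $k$ in this range, and set $B=\{k,\dots,\lfloor n/2\rfloor\}$. Then $\beta=p_k\le1/2$, and

$$p(B)\ge P_k/4,\qquad p(B)\ge kp_{2k}\ge4\beta/\sigma .$$

In a list with $B$ at the back, every $x\in B$ is inverted with each of the at least $n/4$ items $y\ge3n/4$. These satisfy $p_y\le(2/3)^\alpha p_x$. Hence

$$L_B-\mathrm{OPT}-2\beta n\ge\sigma n\,p(B)-2\beta n\ge\sigma nP_k/8 .$$

Lemma 3 with $\kappa=\frac14\min(1,\varepsilon/p_k)$ gives cost $\mathrm{OPT}+\Omega(nM(\varepsilon))$. Its source has average relative entropy at most $\varepsilon$. It also has average total variation at most $\varepsilon/2$, so a maximal coupling realizes it by replacing at most that fraction of an i.i.d. stream.

The thresholds follow from $\mathrm{OPT}=\Theta(n^2p_n)$ for $\alpha<2$ and $\mathrm{OPT}=\Theta(\log n)$ for $\alpha=2$. ∎

For the Zipf(1) example in the introduction, fix $0<\gamma<1$. Apply Lemma 3 with $B=\{\lceil2n^\gamma\rceil,\dots,\lfloor n/\log n\rfloor\}$ and $\kappa=1-1/\log n$. Then $\beta\le n^{-\gamma}/(2\log n)$ and $L_B\ge(1-\gamma-o(1))n$.

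**Proof of Theorem 1.3.** Take $\theta=0$, so that $M(\theta)=0$ and $W\le300n^2$. Throughout, $c_0$ is sufficiently small. Note that $\Gamma^4\le1/p_1\le n$.

*Step 1: replacing $q_j$ by $p$.* The value $\Delta_\pi(y)$ depends only on $y$, its predecessor, and the set of items ahead of that predecessor. It is therefore local at $y$.

Apply (5) to $\Delta_\pi(y)$, and apply (4) to $\pi(y)$, which changes by at most one per step. Summing over $y$ and using Lemma 1 gives

$$\mathbb E\sum_j\sum_y(q_j(y)-p_y)F_{\pi_j}(y)\le\Gamma(T+n+64W)+\mathbb E\sum_j\sum_c\eta_cI_c. \tag{10}$$

Here $\eta_c$ is $192\Gamma^2$ times the total probability at those of the positions $c,c+1,c+2$ that exist, and the inner sum is evaluated at $\pi_j$. The assumption on $p_1$ gives $\eta_c\le1/2$.

*Step 2: bounding the error for a fixed list.* Split $I_c$ at the level $(1-\eta_c)h_c$. This gives

$$\eta_cI_c\le D_c+\eta_c^2\,h_c\sup_{t\ge h_c/2}w_c(t).$$

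Let $x$ be a most probable item among positions $c,c+1,c+2$, so that $\eta_c=O(\Gamma^2p_x)$. For $t\ge h_c/2$ we have $\rho(t)\le2/h_c$, and on the rectangle of the cut we have $v\le N_x+1$. Lemma 1 then gives

$$\eta_cI_c\le D_c+O(\Gamma^4)\,p_x^2\big(N_x+\min(n,1/h_c)\big).$$

By (1), $p_x^2N_x\le p_1X_x+p_x$. If $p_x=h_c$, then $p_x^2/h_c=p_x$. Otherwise $x$ is at position $c+2$, and its predecessor $z$ has $p_z\le h_c$. Each item plays the role of $x$ for at most three cuts. Therefore

$$\sum_c\eta_cI_c\le\sum_cD_c+O(\Gamma^4)\big(1+p_1X(\pi)+Y(\pi)\big), \tag{11}$$

where

$$Y(\pi)=\sum_{z\text{ immediately precedes }x}p_x^2\min(n,1/p_z).$$

*Step 3: $Y$ is small on average.* Let $\tau(z,x)$ be the expected number of steps at which $z$ immediately precedes $x$. Let $\varphi(z,x)$ be the expected number of times that $x$ passes $z$. The indicator that $z$ immediately precedes $x$ is local at $x$, so (5) gives

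$$|\varphi(z,x)-p_x\tau(z,x)|\le2\Gamma p_x+18\Gamma^2p_1p_x\tau(z,x)\le1+\tfrac12p_x\tau(z,x).$$

Passes between two items alternate in direction, so $|\varphi(z,x)-\varphi(x,z)|\le1$. It follows that

$$p_x\tau(z,x)\le3p_z\tau(x,z)+6.$$

Multiply by $p_x\min(n,1/p_z)$ and sum over ordered pairs. Since $\sum_z\tau(x,z)\le T$, we obtain

$$\mathbb E\sum_jY(\pi_j)\le3T+6n^2. \tag{12}$$

*Step 4: summing up.* Combine (9)–(12) with Theorem 3.1. Because $\Gamma^4p_1\le c_0$, the negative terms of Theorem 3.1 absorb both $\sum_cD_c$ and the multiple of $X$ in (11). The expected total cost is thus at most $T(\mathrm{OPT}+O(\Gamma^4))+O(n^4)$.

For Zipf($\alpha$) with $\alpha\le1$ we have $p_1\to0$, so this applies to any fixed $\Gamma$ once $n$ is large.

*Step 5: the case $\alpha>1$.* Choose three consecutive items $x,y,z$, of ranks depending only on $\alpha$, such that $p_x\le p_y+p_z$. Their probabilities are $\Omega(1)$. Start from a list that ends with $x,y,z$ in this order.

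The source concatenates independent random words, chosen with probability proportional to the following weights. Every item $o\notin\{x,y,z\}$ is a one-letter word of weight $p_o$. The words $yx$, $zy$ and $yzxx$ have weights

$$p_y-p_z,\qquad\frac{p_y+p_z-p_x}2,\qquad\frac{p_x-p_y+p_z}2,$$

respectively. For every item $o$, the expected number of occurrences of $o$ in a word is then $p_o$ times the expected word length.

Each of the three longer words restores the order $x,y,z$, and none of them requests whichever of these three items is currently first. So the three items stay in the last three positions forever.

To bound the memory, condition on all words that begin before time $j$. The words that begin at times $j,\dots,T$ have total length within $3$ of $T-j+1$. By Wald's identity, the expected number of occurrences of $o$ in them is within $3p_o$ of $(T-j+1)p_o$.

This count equals the number of requests for $o$ at times $j,\dots,T$, except that it may differ by up to $3$ when $o\in\{x,y,z\}$. The same bounds hold after averaging over the words consistent with $r_{<j}$. The source therefore has memory $3+3/p_z=O(1)$, and its long-run cost is at least $(n-2)(p_x+p_y+p_z)=\Omega(n)$. ∎
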